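# NP-Hardness of $\|B^{-1}\|_{\infty,1}$ for Band Matrices, and a Classification of Minor-Closed Patterns in the Positive Definite Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing $\|B^{-1}\|_{\infty,1}$ is shown to be NP-hard for symmetric positive definite pentadiagonal matrices with entries in $\{0,\dots,5\}$, and for rational tridiagonal matrices when symmetry is not required. For symmetric positive definite matrices whose graphs lie in a fixed minor-closed class, the problem is NP-hard if the class contains all chains of triangles, and is solvable in quasi-polynomial time otherwise. It is NP-hard to approximate within any constant factor below $\pi/2$ if the class contains all planar graphs, and has a fully polynomial approximation scheme otherwise.

**Key words.** Norm, band matrix, distance to singularity, graph minor, approximation, NP-hardness

## 1 Introduction

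The main theorem of Rohn's report [17] expresses $\|A\|_{\infty,1}$ in five further ways for the MC-matrices $A$, which encode the maximum cut problem. All six quantities are therefore NP-hard to compute. Three of them, and most of the applications, have as their data the nonnegative positive definite matrix $B=A^{-1}$.

Later work settled the constant of approximation. For positive semidefinite $A$, the factor $\pi/2$ is attainable in polynomial time (Nesterov [14]; see also [5]), and Briët, Regev and Saket [6] proved that every smaller constant factor is NP-hard. These results do not address sparse $B$. In Rohn's reduction from a connected graph, $B$ has no zero entry at all.

We strengthen both hardness results in this direction. Rohn's conclusion holds for pentadiagonal $B$ with entries in $\{0,\dots,5\}$ (Theorem 1), and the optimal factor $\pi/2$ persists for nonnegative $B$ with a planar graph. The main result, Theorem 2, classifies exact and approximate computation for positive definite $B$ over every minor-closed class of graphs. Without symmetry, three diagonals suffice for NP-hardness (Theorem 3). The two algorithms needed for Theorem 2 are given in the appendices.

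Our hard instances are not inverses of MC-matrices. Such an inverse, if pentadiagonal or planar, splits into blocks of bounded size.

## 2 Graphs and triangle chains

Input data are rational, logarithms are binary, and $e=(1,\dots,1)^T$. "Positive definite" includes symmetry. We write $\bar U$ for the complement of an index set $U$, $\Sigma(C)=\sum_{i,j}|c_{ij}|$, and
$$\nu(B)=\|B^{-1}\|_{\infty,1},\qquad d(B)=\min\{\max_{i,j}|b_{ij}-b'_{ij}|;\ B'\text{ singular}\},$$
where $\|C\|_{\infty,1}=\max\{\|Cx\|_1;\ \|x\|_\infty=1\}\le\Sigma(C)$.

**Definition** The graph $G(B)$ of a symmetric matrix $B$ has an edge $ij$ whenever $i\ne j$ and $b_{ij}\neq0$. The *triangle chain* $T_k$ has vertices $x_0,\dots,x_k,w_1,\dots,w_k$ and is the union of the triangles $x_{j-1}w_jx_j$. The graph $T_0$ is a single vertex.

The first proposition is known [15], [17], [18]. It is Rohn's chain of identities in the generality needed here. The vectors $y,z$ range over $\{-1,1\}^n$.

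**Proposition 1** *For a nonsingular $B$ and $A=B^{-1}$,*
$$\nu(B)=\max_{y,z}y^TAz=\max\{\|x\|_1;\ -e\le Bx\le e\}=1/d(B).$$
*If $B$ is positive definite, then also*
$$\nu(B)=\max_z z^TAz=\max_{-e\le x\le e}x^TAx=1/\min\{x^TBx;\ \|x\|_1=1\}.$$

*Proof.* A convex function has a maximum over the cube at a vertex. This gives the first equality and the equality of the two quadratic maxima. The second equality is a change of variables.

If $(B-E)x=0$ with $x\ne0$, then $\|x\|_1=\|AEx\|_1\le\nu(B)\max|e_{ij}|\,\|x\|_1$. Conversely, for optimal $y,z$, the matrix $B-zy^T/\nu(B)$ annihilates $Az$. Hence $d(B)=1/\nu(B)$.

In the definite case, $2y^TAz\le y^TAy+z^TAz$, and
$$\max_{x\ne0}\frac{\|x\|_1^2}{x^TBx}=\max_z\max_{x\ne0}\frac{(z^Tx)^2}{x^TBx}=\max_z z^TAz.\qquad\square$$

The mean of $z^TAz$ is the trace of $A$. Thus a positive semidefinite $A$ satisfies
$$\operatorname{tr}A\le\|A\|_{\infty,1}\le n\operatorname{tr}A.\tag{1}$$

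To compute with a positive definite form $\xi^TB\xi$, we regard $\xi$ as a Gaussian vector with density proportional to $\exp(-\xi^TB\xi/2)$. Its covariance matrix is $B^{-1}$, so $\nu(B)=\max_z\operatorname{Var}(z^T\xi)$.

**Proposition 2** *Given a nonsingular $M$, index sets $R,C$ and $\gamma>0$, one can find in polynomial time positive diagonal matrices $D_1,D_2$, equal if $R=C$, such that*
$$\big|\nu(D_2MD_1)-\|(M^{-1})_{RC}\|_{\infty,1}\big|\le\gamma .$$

*Proof.* Put $\lambda=1+\Sigma(M^{-1})/\gamma$. Let $D_1$ have entries $1$ on $R$ and $\lambda$ elsewhere, and define $D_2$ likewise from $C$. The matrix $D_1^{-1}M^{-1}D_2^{-1}$ agrees with $M^{-1}$ on $R\times C$, and its other entries have absolute sum at most $\gamma$. □

## 3 The result

We reduce from the NP-complete problem Partition [9]: given positive integers $a_1,\dots,a_m$, $m\ge2$, decide whether the integer
$$\mu=\min\{(a^Tz)^2;\ z\in\{-1,1\}^m\}$$
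vanishes. Put $s=\sum_k a_k$. It is a familiar observation that a diagonal matrix minus a multiple of $aa^T$ encodes this question. Our task is to produce such a matrix inside the inverse of a sparse one.

**Proposition 3** *Computing $\nu(B)$ is NP-hard for nonnegative positive definite $B$ whose graph is a subgraph of a triangle chain.*

*Proof.* Take variables $x_1,\dots,x_{m-1},w_1,\dots,w_m$, and put $x_0=x_m=0$, $y_k=x_k-x_{k-1}$. The form
$$\sum_k y_k^2+\sum_k(w_k/a_k-y_k)^2$$
is positive definite, and its graph is contained in $T_m$.

The vector $y$ is standard Gaussian on the hyperplane $e^Ty=0$, so its covariance matrix is $I-ee^T/m$. The variables $w_k/a_k-y_k$ are standard normal and are independent of each other and of $y$. Hence $w$ has covariance matrix $2\operatorname{diag}(a_k^2)-aa^T/m$, whose norm is $2\sum_k a_k^2-\mu/m$.

Multiplying $x_k$ by $(-1)^k$ and $w_k$ by $(-1)^{k+1}$ makes the matrix of the form nonnegative and does not change this norm. Apply Proposition 2 to the indices of $w$, with $\gamma=1/(3m)$. □

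**Proposition 4** *Given a positive semidefinite $Q$ and $\gamma>0$, one can find in polynomial time a nonnegative positive definite $B$ with a planar graph such that $\big|\nu(B)-\|Q\|_{\infty,1}\big|\le3\gamma$.*

*Proof.* Let $Q$ have order $m$. Compute $Q+(\gamma/m)I=L\Delta L^T$, with $L$ unit lower triangular and $\Delta$ positive diagonal.

Call a matrix *simple* if it is diagonal, or differs from $I$ in one entry adjacent to the diagonal. The matrix $L$ is a product of the matrices $I+l_{ij}e_ie_j^T$, $i>j$. Each of these is conjugate to a simple matrix by at most $m$ interchanges of adjacent coordinates, and each interchange is a product of four simple matrices. Thus we can compute simple $E_1,\dots,E_p$ with $1\le p=O(m^3)$ and $L=E_p\cdots E_1$.

For $x_0,\dots,x_p\in\mathbb R^m$ and $\lambda>0$, consider the positive definite form
$$x_0^T\Delta^{-1}x_0+\lambda\sum_{t=1}^p\|x_t-E_tx_{t-1}\|_2^2 .$$
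Place the $i$th coordinate of $x_t$ at the point $(t,i)$. The graph consists of grid edges and at most one diagonal in each cell, so it is planar. The covariance matrix of $x_p$ is
$$Q+(\gamma/m)I+\lambda^{-1}R,\qquad R=\sum_{t=1}^p(E_p\cdots E_{t+1})(E_p\cdots E_{t+1})^T .$$
Take $\lambda=\Sigma(R)/\gamma$. The norm of this covariance matrix is then within $2\gamma$ of $\|Q\|_{\infty,1}$.

For each pair of variables $\xi_i,\xi_j$ with a negative matrix entry $-\beta$, introduce a new variable $u$ and add $\beta(u+\xi_i+\xi_j)^2$ to the form. This cancels the entry and subdivides the edge. It preserves positive definiteness and the joint distribution of the old variables. Finally, apply Proposition 2 to the indices of $x_p$. □

The large entries used in Proposition 3 can be avoided without increasing the bandwidth.

**Theorem 1** *The question below is NP-complete.*

**Instance.** *A positive definite pentadiagonal matrix $B$ with entries in $\{0,1,\dots,5\}$, and a positive integer $L$ written in binary.*

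**Question.** *Is $\nu(B)\ge L$?*

*For these matrices it is also NP-hard to compute $\nu(B)$ with absolute error at most $\frac12$.*

*Proof.* Membership in NP follows from Proposition 1.

Given a Partition instance, let $\beta$ be the least positive integer with $\beta\ge1+2\log(7(m\beta)^5s^2)$. Then $\beta=O(\log(ms))$. Put
$$N=m\beta,\qquad\lambda=7N^5s,\qquad i_k=(k-1)\beta+1 .$$
For each $k$, define integers $\lambda a_k=W_{k0}>W_{k1}>\dots>W_{kl_k}=1$ by
$$W_{k,j-1}=1+r_{kj}W_{kj},$$
where $r_{kj}=2$ if $W_{k,j-1}$ is odd and $r_{kj}=1$ otherwise. Two steps at least halve the number, and induction gives $l_k\le2\log(\lambda a_k)\le\beta-1$.

Take variables $x_1,\dots,x_{N-1}$ and $w_{kj}$ $(0\le j\le l_k)$. Put $x_0=x_N=0$ and
$$y_i=x_i-x_{i-1},\qquad g_{k0}=w_{k0}-y_{i_k},\qquad g_{kj}=w_{kj}-r_{kj}w_{k,j-1}\quad(j\ge1).$$
The form $\sum y_i^2+\sum g_{kj}^2$ is positive definite. Its matrix has integer entries of absolute value at most $5$. It is pentadiagonal if the $x_i$ are listed in order and $w_{kj}$ is placed between $x_{i_k+j-1}$ and $x_{i_k+j}$. Multiplying $x_i$ by $(-1)^i$ and $w_{kj}$ by $(-1)^{i_k+j+1}$ gives a nonnegative matrix $B$. These signs do not affect $\nu$, so we compute in the original variables.

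As before, $y$ has covariance matrix $I-ee^T/N$, and the $g_{kj}$ are independent standard normal variables, independent of $y$. For signs $z_{kj}$ we have
$$\sum_jz_{kj}w_{kj}=c_{k0}y_{i_k}+\sum_jc_{kj}g_{kj},$$
where $c_{kl_k}=z_{kl_k}$ and $c_{k,j-1}=z_{k,j-1}+r_{kj}c_{kj}$. Thus $|c_{kj}|\le W_{kj}$, and $c_{kj}=z_{k0}W_{kj}$ for all $j$ when $z_{kj}$ does not depend on $j$. Moreover,
$$\operatorname{Var}\sum_{k,j}z_{kj}w_{kj}=\sum_{k,j}c_{kj}^2+\Big[\sum_kc_{k0}^2-\frac1N\Big(\sum_kc_{k0}\Big)^2\Big].$$
The bracket is convex, so its maximum over the box $|c_{k0}|\le\lambda a_k$ is attained at a vertex. The largest possible variance is therefore
$$\nu_0=L_0-\frac{\lambda^2\mu}N,\qquad\text{where}\quad L_0=\sum_{k,j}W_{kj}^2+\lambda^2\sum_ka_k^2\le(N\lambda s)^2 .$$

Since $\operatorname{Var}x_i\le N$, each signed sum of the $x_i$ has standard deviation at most $N^2$. Hence $|\sqrt{\nu(B)}-\sqrt{\nu_0}|\le N^2$, and
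$$|\nu(B)-\nu_0|\le N^2(2N\lambda s+N^2)\le3\Gamma,\qquad\text{where}\quad\Gamma=N^4\lambda s=\frac{\lambda^2}{7N}.$$
Put $L=L_0-3\Gamma$, which is positive because $L_0\ge\lambda^2$. If $\mu=0$, then $\nu(B)\ge L$. Otherwise $\nu(B)\le L_0-7\Gamma+3\Gamma=L-\Gamma$. As $\Gamma>1$, both assertions follow. □

**Theorem 2** *Fix a minor-closed class $\mathcal G$ of graphs, and consider positive definite $n\times n$ matrices $B$ with $G(B)\in\mathcal G$.*

*(i) If $\mathcal G$ contains all triangle chains, then computing $\nu(B)$ is NP-hard, even for nonnegative $B$.*

*(ii) If $\mathcal G$ omits a triangle chain, then $\nu(B)$ can be computed exactly in time $2^{(\log2n)^c}$ times a polynomial in the input length, where $c$ depends only on $\mathcal G$.*

*(iii) If $\mathcal G$ contains all planar graphs, then approximating $\nu(B)$ within any constant factor below $\pi/2$ is NP-hard, even for nonnegative $B$.*

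*(iv) If $\mathcal G$ omits a planar graph, then $\nu(B)$ can be computed with relative error $\varepsilon$ in time polynomial in $1/\varepsilon$ and the input length.*

*Proof.* Part (i) is Proposition 3.

For (iii) we use the squared form of [6, Theorem 1.3]: approximating $\|Q\|_{\infty,1}$ for positive semidefinite $Q\ne0$ within any constant factor below $\pi/2$ is NP-hard. Apply Proposition 4 with $3\gamma=\eta\operatorname{tr}Q$. By (1), an approximation of $\nu(B)$ within a factor $\alpha<\pi/2$ gives one of $\|Q\|_{\infty,1}$ within $\alpha(1+\eta)/(1-\eta)$. This is below $\pi/2$ for small $\eta$.

Parts (iv) and (ii) are proved in Appendices 1 and 2, respectively. □

**Note** Sparsity of $B$ behaves differently from sparsity of $A=B^{-1}$. If $G(A)$ is planar, then $\max_z z^TAz$ is computable in polynomial time (Barahona [1]). We do not know whether the time in (ii) can be made polynomial.

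## 4 Corollaries

The first corollary restricts Theorem 1 of [17] to five diagonals, after multiplication of $B$ by $L$.

**Corollary 1** *For $B$ and $L$ as in Theorem 1, it is NP-complete to decide whether some $x$ satisfies $-e\le Bx\le e$ and $\|x\|_1\ge L$.*

**Corollary 2** *Theorems 1 and 2 remain valid when $\nu(B)$ is replaced by any expression in Proposition 1, or by the worst optimal value*
$$\max_{-e\le b\le e}\ \min\{e^Tx_1+e^Tx_2;\ Bx_1-Bx_2=b,\ x_1,x_2\ge0\}$$
*of a linear program with an inexact right-hand side.*

Both follow from Proposition 1, since the inner minimum equals $\|B^{-1}b\|_1$. Theorem 2 also gives two characterizations.

**Corollary 3** *In the setting of Theorem 2, if NP is not contained in quasi-polynomial time, then computing $\nu$ is NP-hard exactly when $\mathcal G$ contains all triangle chains. If $\mathrm P\ne\mathrm{NP}$, then a constant factor below $\pi/2$ is attainable in polynomial time exactly when $\mathcal G$ omits a planar graph.*

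## 5 Nearness to singularity of tridiagonal matrices

Suppose that $B$ is positive definite and tridiagonal, or nonsingular and bidiagonal. Changing the signs of rows and columns turns it into an M-matrix, whose inverse is nonnegative. Hence $\nu(B)=\Sigma(B^{-1})$. Unless $\mathrm P=\mathrm{NP}$, the number of diagonals therefore cannot be reduced in Theorem 1 or in the next theorem.

**Theorem 3** *Computing $d(B)$, or equivalently $\nu(B)$, is NP-hard for nonsingular rational tridiagonal matrices, not required to be symmetric.*

*Proof.* We use the single-pair matrices of Gantmacher and Krein [8]. Given a Partition instance, put $K=s^2$, $\varepsilon=1/(10m^2K)$, and
$$u_{2i-1}=K\varepsilon^{-i},\quad v_{2i-1}=-a_i,\quad u_{2i}=a_i,\quad v_{2i}=\varepsilon^i\qquad(1\le i\le m).$$
Let $C$ have entries $c_{pq}=u_{\min(p,q)}v_{\max(p,q)}$. Put $t_p=v_p/u_p$ and $t_{2m+1}=0$. Then
$$C=US\operatorname{diag}(t_p-t_{p+1})S^TU,$$
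where $U=\operatorname{diag}(u_p)$ and $S$ is the upper triangular matrix of ones. The numbers $t_1,\dots,t_{2m}$ alternate in sign, so $C$ is nonsingular. Since $S^{-1}$ is bidiagonal, $C^{-1}$ is tridiagonal.

The submatrix $H$ of $C$ with odd rows and even columns has entries $K\varepsilon^{j-i}$ for $i\le j$, and $-a_ia_j$ for $i>j$. Its lower triangular part $H_0$ satisfies $\Sigma(H-H_0)\le\frac1{10}$ and
$$y^TH_0z=Ky^Tz-\sum_{i>j}a_ia_jy_iz_j .$$
For sign vectors, the last sum has absolute value at most $K/2$. The maximum thus requires $y=z$, and
$$\|H_0\|_{\infty,1}=Km+\tfrac12\sum_i a_i^2-\tfrac12\mu .$$
Proposition 2, with $M=C^{-1}$ and $\gamma=\frac1{10}$, gives a tridiagonal $B$ with $\nu(B)$ within $\frac15$ of this number. This decides whether $\mu=0$. □

**Note** NP-hardness for unrestricted matrices is due to Poljak and Rohn [15]. Hardness for band matrices is known for a different problem, the solution of linear systems with interval coefficients inside the band [12]. In $d(B)$, every entry may be perturbed.

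## 6 Appendix 1: Approximation when a planar graph is excluded

A *hierarchy* is a rooted binary tree of index sets. Its root is $\{1,\dots,n\}$, its leaves are the singletons, and each inner node is the disjoint union of its two children.

**Proposition 5** *Let a minor-closed class $\mathcal G$ omit a planar graph. There is a constant $\rho$ such that, whenever $G(B)\in\mathcal G$, one can find in polynomial time a hierarchy with $\operatorname{rank}B_{\bar UU}\le\rho$ at every node $U$.*

*Proof.* Graphs excluding a fixed planar minor have bounded treewidth [16]. A tree decomposition with bags of bounded size $\rho$ can then be computed in polynomial time [3]. By duplicating bags, make it rooted and binary, and give each vertex its own leaf whose bag contains it.

For a node, let $U$ consist of the vertices whose leaves are in its subtree. Every edge between $U$ and $\bar U$ has an end in the bag of that node. Hence the nonzero entries of $B_{\bar UU}$ are covered by at most $\rho$ rows and columns in total. Discard empty and repeated sets. □

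The algorithm trims lists, as do the approximation schemes for the knapsack problem [11].

*Proof of Theorem 2(iv).* Put $A=B^{-1}$ and $\tau=\varepsilon\operatorname{tr}A/(2n)$. For each node of the hierarchy, the matrix
$$A_{\bar UU}=-(B_{\bar U\bar U})^{-1}B_{\bar UU}A_{UU}$$
has rank at most $\rho$.

We construct a list of sign vectors on each node $U$. A leaf receives both signs. At an inner node, form all concatenations $u$ from the lists of the children, and scan them in decreasing order of $u^TA_{UU}u$. Keep $u$ unless a vector $u'$ already kept satisfies $\|A_{\bar UU}(u-u')\|_1\le\tau$.

The vectors $A_{\bar UU}u$ lie in a ball of radius $\nu(B)$ in a normed space of dimension at most $\rho$. By comparison of volumes and (1), the number kept is at most
$$(1+2\nu(B)/\tau)^\rho\le(1+4n^2/\varepsilon)^\rho .$$

Replacing a discarded $u$ by the corresponding $u'$ decreases $z^TAz$ by at most $2\tau$, whatever the signs outside $U$ are. Start with an optimal $z$ and make these replacements from the leaves upwards. There are $n-1$ inner nodes, so we reach a member of the root list with value at least $\nu(B)-2n\tau\ge(1-\varepsilon)\nu(B)$. □

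## 7 Appendix 2: Exact computation when a triangle chain is excluded

For a positive definite $B$ and $h\in\mathbb R^n$, put
$$\Phi_h(z,x)=2(z+h)^Tx-x^TBx\qquad(z\in\{-1,1\}^n,\ x\in\mathbb R^n).$$
For fixed $z$, the unique maximum is at $x=B^{-1}(z+h)$ and equals $(z+h)^TB^{-1}(z+h)$. In particular, $\max\Phi_0=\nu(B)$.

The *optimal pair* is the maximizer of $\Phi_h$ with lexicographically largest $z$, that is, with largest $\sum_i2^{-i}z_i$. Denote its sign vector by $z(B,h)$.

The difference between the maxima for two sign vectors is an affine function of $h$, which we call their *comparison*. If a list contains $z(B,h)$, then the signs of the comparisons within the list identify it. Also, the set of $h$ on which $z(B,h)$ has a given value is convex.

Fixing some variables in an optimal pair $(z,x)$ shows that, for every index set $U$ and index $v$,
$$z_U=z(B_{UU},\,h_U-B_{U\bar U}x_{\bar U}),\qquad z_v=1\iff x_v\ge0.\tag{2}$$

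**Definition** A class of graphs is *tame* if for every $\kappa$ there is $c$ with the following property. For each positive definite $n\times n$ matrix $B$ with graph in the class, and each affine map $h:\mathbb R^\kappa\to\mathbb R^n$, the vector $z(B,h(t))$ takes at most $2^{(\log2n)^c}$ values.

Bounds of this form are called quasi-polynomial. They are preserved by products and by raising to polylogarithmic powers. We need two standard facts on signs in $\{-,0,+\}$.

**(A)** A family of $H$ affine functions on $\mathbb R^\kappa$ has at most $(2H+1)^\kappa$ sign vectors.

**(B)** Let $f_i=p_i^Ty+q_i(t)$, $1\le i\le H$, be affine functions with $y\in\mathbb R^\ell$. For fixed $t$, consider the set of sign vectors attained as $y$ varies. This set is determined by the signs of at most $(H+1)^{\ell+1}$ fixed affine functions of $t$.

Fact (A) is the usual bound on the number of faces of a hyperplane arrangement. For (B), Motzkin's transposition theorem says that a sign vector $\omega$ is unattainable exactly when some $\lambda$ satisfies $\sum\lambda_ip_i=0$, $\lambda_i\omega_i\ge0$ for all $i$, and $\sum\lambda_iq_i(t)\le0$, with at least one inequality strict. Such a $\lambda$ is a sum of dependencies of minimal support whose signs conform to those of $\lambda$, and one summand again satisfies these conditions. A minimal dependency has at most $\ell+1$ nonzero entries and is determined up to scale by its support. The corresponding functions $\sum\lambda_iq_i(t)$ prove (B).

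**Proposition 6** *A tame class $\mathcal H$ remains tame when all graphs $G$ of any one of these types are added to it:*

*(a) every component of $G$ is in $\mathcal H$;*

*(b) $G-v\in\mathcal H$ for some vertex $v$;*

*(c) $G$ has an induced tree $F$ such that every component of $G-F$ is in $\mathcal H$ and has exactly one neighbour in $F$.*

*Proof.* Fix $B$ and $h:\mathbb R^\kappa\to\mathbb R^n$. In case (a), each component has a quasi-polynomial list of possible sign vectors. Apply (A) to all comparisons within these lists. In case (b), use (2) with $x_v$ as an additional parameter.

Consider (c). For a component $K$ of $G-F$ attached at $v$, the function
$$\zeta_K(t,\xi)=z(B_{KK},\,h_K(t)-B_{Kv}\xi),\qquad(t,\xi)\in\mathbb R^{\kappa+1},$$
takes at most $M$ values, where $M\ge1$ is quasi-polynomial in $n$. For $S\subseteq F$, let $\hat S$ be the union of $S$ and the components attached to it. Put $\ell=\lfloor\log n\rfloor+1$.

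**1)** Fix $t$, a subtree $S$ of $F$, and $R\subseteq S$ with $|R|\le\ell$. Let $g$ range over the vectors that agree with $h_{\hat S}(t)$ outside $R$. We claim that $z(B_{\hat S\hat S},g)$ takes at most
$$M_1=(nM+1)^{\ell\log2n}$$
values.

Choose signs $\sigma_v$ such that $\sigma_u\sigma_vb_{uv}<0$ on all edges of $S$. Let $(z,x)$ and $(z',x')$ be the optimal pairs for two such vectors $g,g'$, and put $\delta_v=\sigma_v(x_v-x'_v)$ for $v\in S$. A *domain* is a component of the subgraph of $S$ on which $\delta>0$, or of the one on which $\delta<0$.

Suppose that a domain $D$ misses $R$. Then $g=g'$ on $\hat D$. Exchange the two pairs on $\hat D$. The sum of their objective values changes by
$$2\sum_{u\in D,\ v\in S\setminus D}\sigma_u\sigma_vb_{uv}\,\delta_u\delta_v\ \ge0 .$$
Both new pairs are therefore maximizers. The sum of their tie-breaking values is unchanged, so they are the original optimal pairs. This contradicts $\delta\neq0$ on $D$. Hence every domain meets $R$, and there are at most $\ell$ domains.

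For fixed $t$, each $\zeta_K(t,\cdot)$ is a step function with at most $M$ intervals. By (2), $z$ is thus determined by at most $nM$ fixed tests, each of the form $\sigma_vx_v>\theta$ or $\sigma_vx_v\ge\theta$ with $v\in S$.

Suppose that $k\ge1$ of these tests attain all $2^k$ combinations of outcomes as $g$ varies. They concern distinct vertices, since tests at the same vertex are nested. Taking $x,x'$ with complementary outcomes gives $\delta$ any prescribed nonzero signs at these $k$ vertices. On the other hand, the domains can be enlarged to a partition of $S$ into at most $\ell$ subtrees. The signs are therefore specified by at most $\ell-1$ deleted edges and one sign for each part. It follows that $2^k\le(2n)^\ell$.

By Sauer's lemma [19], $H$ tests of which no $k+1$ attain all combinations have at most $(H+1)^k$ outcome vectors. This proves the claim.

**2)** Decompose $F$ recursively. The tree $F$ has level $1$. From a subtree $S$ of level $j$, remove a vertex, its *centre*, that leaves components of size at most $|S|/2$. These are the children of $S$ and have level $j+1$. There are at most $\ell$ levels.

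For $S$ of level $j$, let $c_1,\dots,c_{j-1}$ be the centres of its ancestors and $c_j$ its own centre. For $y\in\mathbb R^\ell$, define
$$\zeta_S(t,y)=z\Big(B_{\hat S\hat S},\ h_{\hat S}(t)-\sum_{i<j}B_{\hat Sc_i}y_i\Big),\qquad Z_S(t)=\{\zeta_S(t,y);\ y\in\mathbb R^\ell\}.$$
Each $c_i$ with $i<j$ has at most one neighbour in $\hat S$, and this neighbour is in $S$. Part 1) gives $|Z_S(t)|\le M_1$ for every $t$.

Let $\Omega\subseteq\mathbb R^\kappa$ be a set on which all the sets $Z_{S'}(t)$ of level $j+1$ are constant. For $j=\ell$ we may take $\Omega=\mathbb R^\kappa$. Given $S$ of level $j$ and $(t,y)$, let $y'$ be obtained from $y$ by replacing $y_j$ with the coordinate $x_{c_j}$ of the optimal pair. By (2), $\zeta_S(t,y)$ consists of

- the vectors $\zeta_{S'}(t,y')$ for the children $S'$ of $S$;
- the vectors $\zeta_K(t,y'_j)$ for the components $K$ attached at $c_j$;
- one entry determined by the sign of $y'_j$.

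For $t\in\Omega$, all these are determined by the signs of at most $nM_1^2$ fixed affine functions of $(t,y')$. By (A), the vectors $\zeta_S(t,y)$ with $t\in\Omega$ therefore lie in one list of size at most
$$M_2=(2nM_1^2+1)^{\kappa+\ell}.$$

For $t\in\Omega$, the set $Z_S(t)$ is determined by the sign vectors that the comparisons within this list attain as $y$ varies. Apply (B) to each $S$ of level $j$, and then apply (A) to all the resulting functions of $t$. This splits $\Omega$ into at most
$$M_3=\big(2n(M_2^2+1)^{\ell+1}+1\big)^\kappa$$
parts, on each of which all the sets $Z_S(t)$ of level $j$ are constant.

The bound $M_3$ does not depend on $j$ or $\Omega$. After all levels, we have at most $M_3^\ell$ parts, and $Z_F(t)=\{z(B,h(t))\}$ is constant on each. This number is quasi-polynomial. □

**Note** The halving in part 2) follows Gusfield's bound for parametric shortest paths [10], and counting sign vectors one level at a time follows Mulmuley [13]. Part 1) adapts the classical counting of nodal domains. A parametric algorithm on trees for a related quadratic problem appears in [2].

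The graph-theoretic content of the next proof is known. Bougeret, Jansen and Sau [4] showed that excluding a long chain of triangles bounds a parameter called bridge-depth. We derive directly the decomposition that we need.

**Proposition 7** *For each $p\ge1$, the graphs without a $T_p$ minor form a tame class.*

*Proof.* All graphs in this proof have no $T_p$ minor. An *ear* of a path $P$ is a path with two distinct ends on $P$ and with no edge or inner vertex in $P$.

**1)** We show that all ears of $P$ can be met by fewer than $2q$ vertices, where $q=p(2p+1)^2$. Gallai's theorem [7] states that, for any vertex set, there are either $q$ disjoint paths joining distinct vertices of the set, or at most $2q-2$ vertices meeting all such paths. Apply it to the vertices of $P$ after deleting the edges of $P$. It remains to exclude $q$ disjoint ears.

Such ears would span $q$ intervals of $P$ with distinct ends. Either $p$ of these intervals are pairwise disjoint, or $(2p+1)^2$ of them share an edge.

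In the first case, the ears and their intervals form $p$ cycles in series, which give a $T_p$ minor. In the second case, the ears join two disjoint subpaths of $P$. By the Erdős–Szekeres theorem, $2p+1$ of them do so in monotone order. They give a ladder minor with rungs $0,\dots,2p$. Contract rung $2j$ to a vertex $x_j$, and merge one end of rung $2j-1$ into $x_j$. The result is again $T_p$.

**2)** The *depth* of a connected graph with root $r$ is the largest $k$ for which it has a $T_k$ minor with $r$ in the branch set of $x_0$. Let $\mathcal H_k$ consist of the connected graphs that have a root of depth less than $k$.

This class is closed under taking connected subgraphs: as the new root, take the end of a shortest path from $r$ to the subgraph. The class $\mathcal H_0$ is empty, and $\mathcal H_p$ contains all our connected graphs. By Proposition 6(a), it suffices to show that $\mathcal H_{k+1}$ is tame whenever $\mathcal H_k$ is.

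Let $G$ have depth at most $k$ from $r$. Let $F$ be the set of vertices reachable from $r$ using only bridges. No bridge lies on a cycle, so $F$ induces a tree and each component $K$ of $G-F$ has exactly one neighbour $v$ in $F$. At least two edges join $v$ to $K$, since a single edge would be a bridge. Choose a path $P$ in $K$ between two distinct neighbours of $v$.

Each component $K'$ of $K-P$ has a vertex $r'$ adjacent to some $u\in P$. Split $P$ into nonempty subpaths $P',P''$ with $u\in P''$. The sets $F,P',P''$ are pairwise adjacent. If $K'$ had a $T_k$ minor rooted at $r'$, we could merge $P''$ into its first branch set and obtain a $T_{k+1}$ minor rooted at $r$. Hence $K'\in\mathcal H_k$.

By 1), choose $X\subseteq K$ with $|X|<2q$ that meets all ears of $P$ in $K$. Then $P-X$ is an induced union of paths. Each component of $K-P-X$ belongs to $\mathcal H_k$ and has at most one neighbour in $P-X$.

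Consequently, $K-X$ is obtained from $\mathcal H_k$ by operations (c) and (a) of Proposition 6. Fewer than $2q$ applications of (b) give $K$, and one further application of (c) gives $G$. The number of operations depends only on $p$, so $\mathcal H_{k+1}$ is tame. □

*Proof of Theorem 2(ii).* Triangle chains are planar, so Proposition 5 supplies a hierarchy. For each node $U$, let $V_U$ be the range of $B_{U\bar U}$, with $V_U=\{0\}$ at the root. Put
$$Z(U)=\{z(B_{UU},h);\ h\in V_U\}.$$
Since $\dim V_U\le\rho$, Proposition 7 gives a quasi-polynomial bound on $|Z(U)|$.

If $U$ has children $U_1,U_2$, then (2) shows that $Z(U)\subseteq Z(U_1)\times Z(U_2)$. Use this product as the list of candidates, and use both signs at a leaf. A candidate belongs to $Z(U)$ exactly when, for some $h\in V_U$, it is at least as good as all other candidates and strictly better than the lexicographically larger ones. These conditions are linear inequalities in $h$, with coefficients of polynomial length, and can be decided by linear programming.

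All the sets $Z(U)$ can thus be computed in the stated time. At the root we obtain $z=z(B,0)$, and $\nu(B)=z^TB^{-1}z$. □
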